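# SWITCHING MIXTURE PROPOSALS WITHOUT CALIBRATION

Claude

*Autonomous unpublished manuscript*

## Abstract

An independence Metropolis–Hastings (MH) sampler with a mixture proposal chooses its component without looking at the current state. A fixed preference for switching components is known to be harmless for all observables only under calibration: the target-to-mixture density ratio $W$ must have the same law under every component. We ask whether another selection rule can beat independent mixing when calibration fails. We consider reversible samplers that draw one candidate per step, and non-atomic targets equivalent to the mixture. Our rule draws the acceptance threshold first, then switches only in directions orthogonal to the components' probabilities of clearing it. Acceptance is unchanged at every state, and no asymptotic variance increases. Some variance strictly decreases whenever three components are linearly independent. Two distinct components also permit a strict improvement if $W$ has no atoms near zero. Without that condition, we give a two-component sampler that cannot be improved. Our constructions use the law of $W$ under each component. A rule that sees only the current state and its value of $W$, and is harmless for all targets, must be independent mixing. A pilot sample recovers our guarantee up to an explicit factor that does not depend on the target or dimension.

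## 1 Introduction

A mixture of learned proposals lets a Markov chain jump between distant modes. Once the components and weights are fixed, the sampler must still decide which component to try at each step. The default is to draw it from the mixture weights. Favoring a component other than the one that explains the current state can speed up movement between modes, but can also cause more rejections.

Anonymous (2026) settled this tradeoff for a scalar switching rule. Let $\pi$ be a non-atomic target, $q=\sum_a v_a r_a$ the mixture, and $W=\pi/q$. Switching increases no observable's variance exactly when $W$ has the same law under every $r_a$, a condition called *calibration*. Switching along a fixed contrast requires a linear relation among these laws. Components fitted to modes of different shapes have no reason to satisfy either identity.

This leaves open whether the obstacle lies in the rule or in the proposals. *When calibration fails, can any way of choosing the component beat independent mixing for all observables at once?* In the language of decision theory, we ask whether independent mixing is admissible.

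Our main result shows that it is inadmissible as soon as three components are linearly independent. An MH step compares $W(z)$ at the candidate with a random threshold $t$, and that threshold can be drawn before the component is chosen. Given $t$, acceptance depends on the chosen component through a single vector: the $K$ probabilities of exceeding $t$. Removing this direction from the switching rule eliminates the rejection cost and leaves at least $K-2$ directions in which to switch.

**Contributions.** We construct a switching rule that needs no calibration and is optimal among harmless threshold rules of the same strength (Theorem 1). We prove that independent mixing is inadmissible with three linearly independent components, or with two distinct components when $W$ has no atoms near zero (Theorem 2). An example shows that these hypotheses cannot both be dropped (Proposition 3). Finally, we show that a harmless improvement needs information about the target beyond the current value of $W$, and that a pilot sample supplies it up to a controlled error (Theorem 5 and Proposition 6).

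## 2 Related work

**Mixture selection.** Tran et al. (2016) use proposals that are reversible for a mixture. Anonymous (2026) characterizes when scalar and contrast switching survive the MH correction. We take the setting from that paper, along with the idea that extra rejection is detected by localized observables. Maire & Vandekerkhove (2018) combine reversible kernels with state-dependent probabilities.

**Slice variables.** Writing a Metropolis step as a slice update is standard (Higdon, 1998; Mira & Tierney, 2002). Power et al. (2024) use this representation to decompose Dirichlet forms over slices, as we do. Neal (2003) overrelaxes within a slice, and Campbell (2026) tunes slice samplers as a function of the level. We use the level to decide which component switches leave acceptance unchanged.

**Kernel comparison.** MH acceptance is optimal among reversible corrections of a given proposal (Peskun, 1973; Tierney, 1998). Covariance and asymptotic-variance orders agree for reversible kernels (Mira & Leisen, 2009; Salmon & Rosenthal, 2026). Our corrections are antithetic modifications in the spirit of Neal (2024), who treats finite-state Gibbs updates. Here each correction must also be realizable with one draw from a given component. Other improvements to independence samplers change the estimator (Atchadé & Perron, 2005; Douc & Robert, 2011; Liu et al., 2024) or use several candidates (see Bertholom et al., 2026). We keep the ordinary chain average and one candidate per step.

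## 3 Proposal selection after the acceptance threshold

Fix $K\ge2$ densities $r_a$ on a standard Borel space and weights $v_a>0$ summing to one. Throughout, $\pi$ is non-atomic and equivalent to $q=\sum_a v_ar_a$, so $0<W<\infty$. Statements about states hold $q$-almost everywhere. Put

$$h_a=\frac{r_a}{q},\qquad g_a=v_ah_a,\qquad \theta_*=\min_a\frac{v_a}{1-v_a}\le1 .$$

We give $\mathbb R^K$ the inner product $\langle c,c'\rangle_v=\sum_a v_ac_ac'_a$. The matrix $J(a,b)=v_b$ is then the orthogonal projection onto the constant vector $\mathbf 1$. Proofs are in Appendix A.

**Selection samplers.** A *selection sampler* chooses component $a$ with probability $s_a(x)$, draws one candidate from it, and either moves there or stays. Its choices may depend on the target in any way, subject to $\pi$-reversibility. Equivalently, its kernel is

$$M(x,dz)=\frac{F(x,z)}{W(x)}\,q(dz)+\{1-\alpha_M(x)\}\,\delta_x(dz),\qquad 0\le F(x,z)=F(z,x)\le W(x)\sum_a s_a(x)h_a(z), \tag{1}$$

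where $\alpha_M$ is the acceptance probability. Any such $F$ is realized by accepting with the ratio of $F$ to its upper bound. The class is convex.

Independent mixing $M_0$ has $s=v$, $F_0(x,z)=W(x)\wedge W(z)$ and acceptance probability $\alpha_0$. Scalar switching $M_\tau$, for $-\theta_*\le\tau\le1$, draws a label $a\sim g(x)$ and updates it with $T_\tau=\tau I+(1-\tau)J$. It proposes from the new label and accepts with probability $1\wedge W(z)/W(x)$.

Write $\operatorname{avar}(f,M)\in[0,\infty]$ for the stationary asymptotic variance. We say that $M$ *dominates* $M'$ if $\operatorname{avar}(f,M)\le\operatorname{avar}(f,M')$ for all $f\in L_0^2(\pi)$. Domination is *strict* if some inequality is strict. A selection sampler is *admissible* if no selection sampler strictly dominates it. Domination is equivalent to $\mathcal E_M\ge\mathcal E_{M'}$ (Lemma A.1), where

$$\mathcal E_M(f)=\langle f,(I-M)f\rangle_\pi=\frac12\iint F(x,z)\{f(x)-f(z)\}^2\,q(dx)\,q(dz). \tag{2}$$

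Hence domination persists when both kernels are mixed with a common reversible local kernel.

**Threshold rules.** Fix $0<\theta\le\theta_*$. A *threshold rule of strength at most $\theta$* is a measurable family of self-adjoint matrices $(A_t)_{t>0}$ with $A_t\mathbf 1=0$ and $0\preceq A_t\preceq\theta I$. From state $x$, its sampler $M_A$ takes three steps:

1. Draw $t$ uniformly from $(0,W(x))$.
2. Draw $a\sim g(x)$, then $b\sim(J-A_t)(a,\cdot)$, then $z\sim r_b$.
3. Move to $z$ if $W(z)>t$, and otherwise stay.

Independent mixing is the case $A_t=0$, and $M_{-\theta}$ is the case $A_t=\theta(I-J)$.

Let $L_t=\{W>t\}$, and define vectors in $\mathbb R^K$ by

$$p_t=\big(r_a(L_t)\big)_a,\qquad m_t(f)=\Big(\int_{L_t}f\,dr_a\Big)_a .$$

Let $P_t$ be the orthogonal projection onto $\{\mathbf 1,p_t\}^\perp$. *Projected switching* $S_\theta$ is the threshold rule $A_t=\theta P_t$.

**Theorem 1 (Switching without calibration).** *Every threshold rule of strength at most $\theta\le\theta_*$ defines a selection sampler, and the following hold.*

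*(i) $M_A$ dominates $M_0$ if and only if $A_tp_t=0$ for almost every $t$.*

*(ii) Projected switching has $\alpha_{S_\theta}=\alpha_0$, and for every $f\in L^2(\pi)$,*

$$\langle f,(M_0-S_\theta)f\rangle_\pi=\theta\int_0^\infty\|P_t\,m_t(f)\|_v^2\,dt. \tag{3}$$

*In particular, $S_\theta$ dominates $M_0$.*

*(iii) $S_\theta$ dominates every threshold rule of strength at most $\theta$ that dominates $M_0$.*

For a constant family $A_t$, part (i) asks that one matrix annihilate every $p_t$. With $A_t=\theta(I-J)$ this is calibration, and in that case $S_\theta=M_{-\theta}$. With a constant rank-one matrix it is the contrast condition of Anonymous (2026). If the $K$ laws of $W$ are linearly independent, no nonzero constant matrix qualifies. Letting the matrix depend on $t$ removes this restriction.

The new selector differs from scalar switching by one term. With $u_t=(I-J)p_t$,

$$(J-\theta P_t)(a,b)=T_{-\theta}(a,b)+\theta\,\frac{u_{t,a}\,u_{t,b}\,v_b}{\|u_t\|_v^2},$$

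where the last term is omitted if $u_t=0$. Given $p_t$, a step uses the same density evaluations as independent mixing. The normalizing constant is unnecessary, since rescaling $W$ only rescales $t$.

**A continuous example.** Consider the uncalibrated example of Anonymous (2026). The components are uniform on $(0,1)$ and $(1,2)$ with equal weights. The target is uniform within each block, with masses $4/5$ and $1/5$, so $W$ takes the values $8/5$ and $2/5$.

Here $P_t=I-J$ for $t<2/5$, and $P_t=0$ for $2/5\le t<8/5$. Under $S_\theta$, the chain leaves the two blocks with probabilities $(1+\theta)/8$ and $(1+\theta)/2$. The block indicator therefore has normalized variance $16/\{5(1+\theta)\}-1$. A centered observable supported in the first block is an eigenfunction with eigenvalue $3/8$, for every $\theta$.

Table 1: Exact values, rounded, in the uncalibrated example. Asymptotic variances are divided by the target variance.

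| Sampler | Acceptance | Block indicator | Within first block |
|---|---|---|---|
| Independent mixing | .70 | 2.20 | 2.20 |
| Scalar switching, $\tau=-.8$ | .46 | .78 | 5.15 |
| Projected switching, $\theta=.8$ | .70 | .78 | 2.20 |
| Projected switching, $\theta=1$ | .70 | .60 | 2.20 |

In this example, projection keeps the entire gain between modes and removes the entire loss within a mode.

## 4 Admissibility of independent mixing

If all components coincide, there is nothing to select, and $M_0$ is admissible by Peskun–Tierney ordering. Otherwise, admissibility is exceptional.

**Theorem 2 (When independent mixing is inadmissible).** *Suppose the components are not all equal, and that at least one of the following holds:*

*(i) three of the components are linearly independent;*

*(ii) the law of $W$ has no atoms in some interval $(0,t_*)$.*

*Then some selection sampler $M$ with $\alpha_M=\alpha_0$ strictly dominates $M_0$. In case (i), every $S_\theta$ does so.*

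Case (i) also covers a single normalizing flow. Conditioning its first latent Gaussian coordinate on each tercile gives three linearly independent components, each of which is easy to sample.

Case (ii) needs a different idea. With two components, $P_t=0$ whenever $p_{t,1}\ne p_{t,2}$. We instead switch above one threshold and balance the change in rejection using a thin band of states just below it. The band must have small positive probability, which atoms can prevent.

**Proposition 3 (An admissible two-component sampler).** *Let $r_1,r_2$ be uniform on $(0,1)$ and $(1,2)$, with equal weights. There is a target equivalent to $q$ for which the only selection sampler dominating $M_0$ is $M_0$ itself.*

Thus three is the smallest number of linearly independent components that guarantees inadmissibility for every target. Convexity extends Theorem 2 to scalar switching.

**Corollary 4 (Scalar switching is inadmissible).** *Under the hypotheses of Theorem 2, $M_\tau$ is inadmissible for every $-\theta_*<\tau<1$.*

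For instance, Anonymous (2026) uses $\tau=-.8\,\theta_*$ in its main comparisons. In case (i), that kernel is strictly dominated by $.8M_{-\theta_*}+.2S_{\theta_*}$.

## 5 Estimating the switching directions

Projected switching uses $K$ one-dimensional distribution functions that depend on the target. Some information of this kind is necessary, even if the normalizing constant is known.

**Theorem 5 (The current density ratio is not enough).** *Fix the components and weights, with $q$ non-atomic. Let $s(x,w)$ be a measurable probability vector. Suppose that for every target $\pi$ equivalent to $q$, a selection sampler $M^\pi$ with probabilities $s(x,W(x))$ dominates independent mixing. Then $M^\pi$ equals independent mixing for every such target.*

A known bound $W\ge w_0>0$ is enough extra information: Theorem 1(i) then applies to $A_t=\theta(I-J)\mathbf 1\{t<w_0\}$. Without such a bound, we can estimate $p_t$.

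**A pilot rule.** Draw $N$ independent states from each component, and let $\widehat p_t$ contain the empirical frequencies of $W>t$. Choose $\beta,\delta\in(0,1)$ and a tolerance $\sigma\ge0$, and put

$$\varepsilon=\sqrt{\frac{\log(2K/\delta)}{2N}} .$$

Set $\widehat P_t=I-J$ if $\|(I-J)\widehat p_t\|_v\le\sigma$. Otherwise, let $\widehat P_t$ project onto $\{\mathbf 1,\widehat p_t\}^\perp$. Call $t$ *active* if $\langle\widehat p_t,\mathbf 1\rangle_v\ge\beta+\varepsilon$. The sampler $\widehat S$ uses $\theta\widehat P_t$ at active thresholds and $0$ elsewhere. It is a threshold rule, so it is exactly $\pi$-reversible for every pilot outcome.

For comparison, let $S'$ use the true matrix $\theta P_t$ when $q(L_t)\ge\beta+2\varepsilon$, and $0$ otherwise. By Theorem 1, $S'$ dominates $M_0$. Write $\Sigma(f,M)=\operatorname{avar}(f,M)+\|f\|_\pi^2$.

**Proposition 6 (Finite pilot samples).** *With probability at least $1-\delta$ over the pilot, the following bounds hold simultaneously for all $f\in L_0^2(\pi)$:*

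$$\Sigma(f,\widehat S)\le\frac{\Sigma(f,M_0)}{1-(\sigma+\varepsilon)/\beta},\qquad\qquad \Sigma(f,\widehat S)\le\frac{\Sigma(f,S')}{1-(\sigma+\varepsilon+\varepsilon/\sigma)/\beta}. \tag{4}$$

*Each bound requires a positive denominator, and the second also requires $\sigma>\varepsilon$.*

Fix $K$, $\beta$ and $\delta$. Taking $\sigma=0$ limits any loss against independent mixing to a factor $1+O(N^{-1/2})$. Taking $\sigma=\sqrt\varepsilon$ matches $S'$ within a factor $1+O(N^{-1/4})$. Neither bound needs a spectral gap or higher moments of $W$.

## 6 Limitations

Threshold rules satisfy $F\le2F_0$, so they can at most halve $\Sigma(f,M_0)$. Projected switching keeps the rejection probabilities of independent mixing and does not repair poor coverage. Scalar switching may still be better for a particular observable. We do not claim that $S_\theta$ is itself admissible.

The band construction in Theorem 2(ii) establishes existence, and its gain may be small. We do not classify all two-component cases in which atoms of $W$ accumulate at zero. Our comparisons exclude nonreversible and multiple-candidate samplers, and we report no experiments with trained flows.

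## 7 Conclusion

Calibration is needed for scalar switching because that rule ignores the acceptance threshold. Once the threshold is drawn first, only one direction of switching affects rejection. Projecting out that direction gives a rule that dominates independent mixing, strictly so whenever three components are linearly independent.

## A Proofs

### A.1 Two comparison lemmas

For a reversible kernel and $f\in L_0^2(\pi)$, we use the standard identity

$$\Sigma(f,M)=2\sup_{\varphi\in L^2(\pi)}\{2\langle f,\varphi\rangle_\pi-\mathcal E_M(\varphi)\}. \tag{A.1}$$

Both sides equal $2\int(1-\lambda)^{-1}\mu_f(d\lambda)$, possibly infinite, where $\mu_f$ is the spectral measure of $f$ (Kipnis & Varadhan, 1986; Caracciolo et al., 1990). The first lemma is a known consequence.

**Lemma A.1.** *If $\mathcal E_M\ge c\,\mathcal E_{M'}$ with $c>0$, then $\Sigma(f,M)\le\Sigma(f,M')/c$ for all $f\in L_0^2(\pi)$. If $\mathcal E_M(\varphi)>\mathcal E_{M'}(\varphi)$ for some $\varphi$, then $\operatorname{avar}(f,M)<\operatorname{avar}(f,M')$ for some $f\in L_0^2(\pi)$.*

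*Proof.* For the first claim, rescale $\varphi$ in (A.1). For the second, take $f=(I-M)\varphi$. The supremum for $M$ equals $\mathcal E_M(\varphi)$, while that for $M'$ is at least $2\mathcal E_M(\varphi)-\mathcal E_{M'}(\varphi)$. ∎

Thus domination is equivalent to $\mathcal E_M\ge\mathcal E_{M'}$, and it is strict exactly when the forms differ.

**Lemma A.2.** *If a selection sampler $M$ dominates $M_0$, then $\alpha_M\ge\alpha_0$. If also $\sum_a s_a(x)r_a=q$ for almost every $x$, then $M=M_0$.*

*Proof.* Suppose $\alpha_M\le\alpha_0-\epsilon$ on a set of positive measure, for some $\epsilon>0$. By non-atomicity, this set has a subset $D$ with $0<q(D)<\epsilon$. Since $F_0(x,z)\le W(x)$,

$$\mathcal E_{M_0}(\mathbf 1_D)\ge\int_D\alpha_0\,d\pi-\pi(D)q(D)>\int_D\alpha_M\,d\pi\ge\mathcal E_M(\mathbf 1_D),$$

contradicting domination. Under the additional hypothesis, (1) and symmetry give $F\le F_0$. Together with $\alpha_M\ge\alpha_0$, this forces $F=F_0$. ∎

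### A.2 Proof of Theorem 1

**The kernel.** Let $e_a\in\mathbb R^K$ have coordinates $\mathbf 1\{b=a\}/v_a-1$. Then $\|e_a\|_v^2=1/v_a-1\le1/\theta_*$. Since $A_t$ is self-adjoint and annihilates $\mathbf 1$,

$$A_t(a,b)=v_b\langle e_a,A_te_b\rangle_v,\qquad |\langle e_a,A_te_b\rangle_v|\le\theta/\theta_*\le1 .$$

Hence $J-A_t$ is a stochastic matrix with entries at most $2v_b$.

Given $x$ and $t$, the candidate has density $1-\langle h(x),A_th(z)\rangle_v\in[0,2]$ with respect to $q$. Therefore $M_A$ has the form (1), with $s(x)$ the marginal law of $b$ and

$$F_A(x,z)=\int_0^{W(x)\wedge W(z)}\{1-\langle h(x),A_th(z)\rangle_v\}\,dt. \tag{A.2}$$

This function is symmetric and at most $2F_0$.

**Two identities.** Note that $m_t(f)=\int_{L_t}fh\,dq$ and $p_t=m_t(1)$. Integrating (A.2) over $z$ gives

$$W(x)\{\alpha_{M_A}(x)-\alpha_0(x)\}=-\int_0^{W(x)}\langle h(x),A_tp_t\rangle_v\,dt. \tag{A.3}$$

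By Tonelli's theorem, $\mathcal E_{M_A}(f)=\int_0^\infty Q_t(A_t,f)\,dt$, where

$$Q_t(A,f)=\frac12\iint_{L_t\times L_t}\{1-\langle h(x),Ah(z)\rangle_v\}\{f(x)-f(z)\}^2\,q(dx)\,q(dz).$$

Put $V_t(f)=\min_c\int_{L_t}(f-c)^2dq$. Expanding the square yields

$$Q_t(A,f)=q(L_t)V_t(f)+\langle m_t(f),A\,m_t(f)\rangle_v-\langle Ap_t,m_t(f^2)\rangle_v. \tag{A.4}$$

All terms are finite because $q\le\pi/t$ on $L_t$.

**The three claims.** If $A_tp_t=0$ almost everywhere, the last term of (A.4) vanishes. Then $Q_t(A_t,f)\ge Q_t(0,f)$, so $M_A$ dominates $M_0$. Conversely, integrating (A.3) against $q$ gives

$$\int(\alpha_{M_A}-\alpha_0)\,d\pi=-\int_0^\infty\langle p_t,A_tp_t\rangle_v\,dt .$$

Under domination, the left side is nonnegative by Lemma A.2. Since $A_t\succeq0$, we get $A_tp_t=0$ almost everywhere. This proves (i).

Part (ii) follows from (A.3) and (A.4), because $P_tp_t=0$.

For (iii), a rule dominating $M_0$ annihilates both $\mathbf 1$ and $p_t$ for almost every $t$. Hence $A_t=P_tA_tP_t\preceq\theta P_t$, a special case of the shorted-operator inequality (Anderson, 1971). Now (A.4) gives $Q_t(A_t,f)\le Q_t(\theta P_t,f)$. ∎

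### A.3 Proofs of Theorem 2 and Corollary 4

**Three independent components.** Consider the matrix with columns $m_t(g_1),\dots,m_t(g_K)$. As $t\downarrow0$, its $(b,a)$ entry converges to $v_a\int h_ah_b\,dq$. The limit is a Gram matrix with positively rescaled columns, so it has rank at least three. The same rank bound therefore holds for all sufficiently small $t$.

The kernel of $P_t$ has dimension at most two. Thus $\sum_a\|P_tm_t(g_a)\|_v^2>0$ on an interval, and (3) is positive for some $f=g_a$. This proves case (i).

**No atoms near zero.** Relabel so that $r_1\ne q$, and put

$$\gamma=g_1-v_1,\qquad R(t)=\int_{L_t}\gamma\,dq=v_1\langle e_1,p_t\rangle_v .$$

Then $|\gamma|\le1$, $\int\gamma\,dq=0$ and $\gamma\not\equiv0$. For $|\xi|\le1$, the density $(1+\xi\gamma)q=(1-\xi v_1)q+\xi v_1r_1$ is a convex combination of the components.

Suppose first that $R=0$ on $(0,t_*)$. Then $e_1$ lies in the range of $P_t$ on this interval. For small $t$,

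$$\langle e_1,m_t(\gamma)\rangle_v=v_1^{-1}\int_{L_t}\gamma^2dq>0 .$$

So (3) is positive at $f=\gamma$, and $S_\theta$ strictly dominates $M_0$.

Otherwise, $R(t_0)\ne0$ for some $t_0<t_*$. Replacing $\gamma$ by $-\gamma$ if necessary, assume $R(t_0)>0$. Since $\int\gamma\,dq=0$, we have $q(W\le t_0)\ge R(t_0)$. The absence of atoms gives $\ell_0\in(0,t_0)$ with

$$\mu:=q(\ell_0<W\le t_0)=R(t_0)/2 .$$

By continuity, choose $\delta\in(0,\ell_0/2)$ such that $q(\ell<W\le t)\le R(t)$ for all $\ell\in[\ell_0-\delta,\ell_0]$ and $t\in[t_0,t_0+\delta]$. For these $\ell,t$, define

$$c=\frac{R(t)}{q(\ell<W\le t)}\in[1,1/\mu],\qquad \kappa=\gamma\,\mathbf 1\{W>t\}-c\,\mathbf 1\{\ell<W\le t\}.$$

Then $\int\kappa\,dq=0$, $|\kappa|\le1/\mu$, and $\kappa$ vanishes on $\{W\le\delta\}$.

Let $\mathbb E$ average over independent uniform $\ell$ and $t$ in their intervals. With $\epsilon=\delta\mu^2/4$, put

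$$F(x,z)=W(x)\wedge W(z)-\epsilon\,\mathbb E[\kappa(x)\kappa(z)],\qquad \xi(x)=-\frac{\epsilon\,\mathbb E[\kappa(x)]}{W(x)} .$$

The bounds on $\kappa$ give $F\ge0$ and $|\xi|\le1$, and $F$ is symmetric. To verify (1) for the proposal $(1+\xi(x)\gamma)q$, we show that

$$W(x)\{1+\xi(x)\gamma(z)\}-F(x,z)=[W(x)-W(z)]_++\epsilon\,\mathbb E\big[\kappa(x)\{\kappa(z)-\gamma(z)\}\big] \tag{A.5}$$

is nonnegative.

The quantity inside the expectation vanishes if $W(x)\le\ell$ or $W(z)>t$. If both $W(x)$ and $W(z)$ lie in $(\ell,t]$, it equals $c\{c+\gamma(z)\}\ge0$. It can therefore be negative only if $\ell$ or $t$ lies in $[W(z),W(x))$. That event has probability at most $2[W(x)-W(z)]_+/\delta$, and the quantity is always at least $-2/\mu^2$. Our choice of $\epsilon$ makes (A.5) nonnegative.

Thus $F$ defines a selection sampler $M$. Since $\int\kappa\,dq=0$, we have $\alpha_M=\alpha_0$, and (2) gives

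$$\mathcal E_M(f)-\mathcal E_{M_0}(f)=\epsilon\,\mathbb E\Big[\Big(\int f\kappa\,dq\Big)^2\Big]\ge0 .$$

For $f=\mathbf 1\{\ell_0<W\le t_0\}$, the inner integral equals $-c\mu\ne0$. This proves case (ii). ∎

**Proof of Corollary 4.** The kernel $M_\tau$ is affine in $\tau$. For $-\theta_*<\tau<1$, we can write $M_\tau=\lambda M_0+(1-\lambda)M_{\tau'}$ with $0<\lambda\le1$ and $\tau'\in\{-\theta_*,1\}$. Replace $M_0$ by the sampler from Theorem 2 and apply Lemma A.1. ∎

### A.4 Proof of Proposition 3

Partition $(0,1)$ into intervals $I_k$ of length $2^{-k}$, for $k\ge1$. Partition $(1,2)$ into intervals $I'_k$, of length $1/4$ for $k=1$ and $\frac32 2^{-k}$ for $k\ge2$. Let $D_k=I_k\cup I'_k$, and define the target by $W=w_k\propto2^{-k}$ on $D_k$.

In this proof, set $\gamma=1$ on $(0,1)$ and $\gamma=-1$ on $(1,2)$. Put $R_j=\sum_{k\le j}\int_{D_k}\gamma\,dq$. Then

$$R_0=0,\qquad R_j=2^{-j-2}\quad(j\ge1),\qquad q(I'_k)=\tfrac34\,2^{-k}>R_{k-1}\quad(k\ge2). \tag{A.6}$$

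Suppose $M$ dominates $M_0$. Its proposal at $x$ has the form $(1+\xi(x)\gamma)q$ with $|\xi|\le1$. Writing $\eta=W\xi$, equation (1) gives

$$F(x,z)\le W(x)+\eta(x)\gamma(z),\qquad F(x,z)\le W(z)+\eta(z)\gamma(x).$$

Let $\Delta_j=\sum_{k>j}\int_{D_k}\eta\,dq$. For $x\in D_k$ and $j\in\{k-1,k\}$, apply the first bound to $z\in D_1\cup\dots\cup D_j$ and the second to all other $z$. Integrating over $z$ and using Lemma A.2 gives

$$0\le W(x)\{\alpha_M(x)-\alpha_0(x)\}\le\eta(x)R_j+\gamma(x)\Delta_j. \tag{A.7}$$

Set $\psi_j=\Delta_j/R_j$ for $j\ge1$, and fix $k\ge2$. By (A.7), both $\eta+\psi_k\gamma$ and $\eta+\psi_{k-1}\gamma$ are nonnegative on $D_k$. Moreover,

$$\int_{D_k}(\eta+\psi_k\gamma)\,dq=\Delta_{k-1}-\Delta_k+\psi_k(R_k-R_{k-1})=(\psi_{k-1}-\psi_k)R_{k-1}.$$

Hence $\psi_{k-1}\ge\psi_k$. On $I'_k$, the integrand is at least $\psi_{k-1}-\psi_k$, so

$$(\psi_{k-1}-\psi_k)R_{k-1}\ge(\psi_{k-1}-\psi_k)\,q(I'_k).$$

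By (A.6), $\psi_{k-1}=\psi_k$, and the integrand vanishes on $D_k$.

Thus $\eta=-\psi\gamma$ outside $D_1$, for a single constant $\psi$. Since $|\eta|\le w_k$ on $D_k$ and $w_k\to0$, we have $\psi=0$. In particular, $\Delta_1=0$.

On $D_1$, equation (A.7) with $j=1$ now gives $\eta\ge0$. With $j=0$ it gives $\gamma\Delta_0\ge0$. As $\gamma$ takes both signs on $D_1$, we get $\int_{D_1}\eta\,dq=\Delta_0=0$. So $\eta=0$ almost everywhere, and Lemma A.2 gives $M=M_0$. ∎

### A.5 Proof of Theorem 5

For a probability vector $\omega$, write $H_\omega=\sum_a\omega_ah_a$, and note that $H_\omega\le C:=1/\min_av_a$. Fix a target and put $\omega(x)=s(x,W(x))$. By Lemma A.2, it suffices to show that $H_{\omega(x)}=1$ for almost every $x$.

Suppose not. Then the law of $(\omega(x),W(x))$ under $q$ has a support point $(\omega^\circ,w)$ with $0<w<\infty$ and $H_{\omega^\circ}\not\equiv1$. Since $\int H_{\omega^\circ}dq=1$, there are $\epsilon>0$ and a set $B_0$ of positive measure on which $H_{\omega^\circ}\le1-2\epsilon$. Taking a small neighborhood of the support point gives a set $D_0$ of positive measure such that

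$$w/2\le W(x)\le2w,\qquad H_{\omega(x)}(z)\le1-\epsilon\qquad(x\in D_0,\ z\in B_0).$$

Choose $B\subset B_0$ with $0<q(B)<\min\{q(D_0),1/(4w)\}$. For small $\delta>0$, choose $D\subset D_0\setminus B$ with $q(D)=\delta$. Define a new target through its ratio $W'$:

- $W'=W$ on $D$;
- $W'=\delta$ outside $B\cup D$;
- $W'$ is constant on $B$, with the constant chosen so that $\int W'dq=1$.

For small $\delta$, the constant is at least $1/\{2q(B)\}>2w$. Under the new target, independent mixing therefore accepts from any $x\in D$ with probability at least $q(B)$.

The given rule still uses the probabilities $\omega(x)$ on $D$. In (1), bound $F(x,z)$ by $W'(x)H_{\omega(x)}(z)$ for $z\in B\cup D$, and by $CW'(z)$ elsewhere. Its acceptance probability on $D$ is then at most

$$(1-\epsilon)q(B)+C\delta+2C\delta/w .$$

This is less than $q(B)$ for small $\delta$, contradicting Lemma A.2 for the new target. ∎

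### A.6 Proof of Proposition 6

An empirical distribution function from $N$ independent draws has uniform error greater than $\varepsilon$ with probability at most $2e^{-2N\varepsilon^2}$ (Massart, 1990). A union bound gives $\sup_t\|\widehat p_t-p_t\|_v\le\varepsilon$ with probability at least $1-\delta$. We work on this event. Every active threshold has $q(L_t)\ge\beta$, and every threshold with $q(L_t)\ge\beta+2\varepsilon$ is active.

Fix an active $t$. Since $Q_t$ is unchanged by adding a constant to $f$, assume $\int_{L_t}f^2dq=V_t(f)=:V$. We have

$$\|\widehat P_tp_t\|_v\le\|\widehat P_t\widehat p_t\|_v+\varepsilon\le\sigma+\varepsilon,\qquad \|h(x)-\mathbf 1\|_v^2=\sum_a\frac{g_a(x)^2}{v_a}-1\le\frac1{\theta_*}.$$

Because $\widehat P_tp_t\perp\mathbf 1$ and $\theta\le\theta_*\le1$, the last term of (A.4) satisfies

$$|\langle\theta\widehat P_tp_t,m_t(f^2)\rangle_v|=\theta\Big|\int_{L_t}f^2\,\langle\widehat P_tp_t,h-\mathbf 1\rangle_v\,dq\Big|\le(\sigma+\varepsilon)V. \tag{A.8}$$

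Also $V\le Q_t(0,f)/\beta$. Therefore

$$Q_t(\theta\widehat P_t,f)\ge\{1-(\sigma+\varepsilon)/\beta\}\,Q_t(0,f).$$

At inactive thresholds, $\widehat S$ and $M_0$ agree. Integrating over $t$ and applying Lemma A.1 proves the first bound.

For the second bound, we claim that $\widehat P_t\succeq P_t-(\varepsilon/\sigma)I$. This is immediate when $\widehat P_t=I-J$. Otherwise, $\widehat u_t=(I-J)\widehat p_t$ satisfies $\|\widehat u_t\|_v>\sigma>\varepsilon\ge\|\widehat u_t-u_t\|_v$, so $u_t\ne0$. The operator norm of $\widehat P_t-P_t$ is then the sine of the angle between $\widehat u_t$ and $u_t$, which is at most $\varepsilon/\sigma$. This proves the claim.

Cauchy–Schwarz gives $\|m_t(f)\|_v^2\le V$. Combining the claim with (A.4) and (A.8),

$$Q_t(\theta\widehat P_t,f)\ge Q_t(\theta P_t,f)-(\sigma+\varepsilon+\varepsilon/\sigma)V\ge\Big(1-\frac{\sigma+\varepsilon+\varepsilon/\sigma}{\beta}\Big)Q_t(\theta P_t,f).$$

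The slice form of $S'$ is at most $Q_t(\theta P_t,f)$ at active thresholds, and it equals that of $\widehat S$ at inactive ones. Integration and Lemma A.1 complete the proof. ∎
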